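# Symmetric multiple testing of large correlation matrices with false discovery control in every row

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $N\times N$ sample correlation matrix can be regularised by testing its elements one row at a time. Once the critical values adapt to the data, however, the two rows that share an element may disagree about it. This paper asks whether the disagreements can be settled so that every row keeps both its false discovery rate (FDR) guarantee and nearly all of its discoveries. When each null p-value is independent of the other p-values, we construct a randomised symmetric procedure with FDR at most $\alpha$ in every row. In every row it retains all but a fraction $O(q/\alpha)$ of the Benjamini–Hochberg discoveries at level $q$, and this order is best possible. For sample correlations of $T$ independent Gaussian observations with bounded condition number, a second procedure does the same with FDR $\alpha+o(1)$ and an extra factor $\log^5N$. A row with $m\le N^{1-\eta}$ correlations above $(1+\eta)\sqrt{2\log(N/m)/T}$ then recovers almost all of them. Under arbitrary dependence the answer is negative: by the same criterion, and for $\alpha\le1/8$, no symmetric procedure improves on row-wise Bonferroni testing by more than a constant factor.

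**JEL Classifications:** C12, C13, C58

**Keywords:** Correlation matrices, Multiple testing, False discovery rate, Overlapping families, Support recovery

## 1 Introduction

Large correlation matrices are often read one row at a time. An investor wants the assets that move with a given asset, and a biologist wants the genes associated with a given gene. For such a reader the relevant error rate is that of a single row.

Thresholding (Bickel and Levina (2008), El Karoui (2008)) produces these lists by setting small sample correlations to zero. Bailey, Pesaran and Smith (2015, BPS) choose the threshold by multiple testing. The least conservative version of their MT estimator that they implement applies Bonferroni's correction within each row. All rows then share one critical value, of about $\sqrt{2\log N/T}$, so the estimate is symmetric. In their Remark 8, BPS note that running Holm's procedure in each row can lead to contradictory decisions about the same element.

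For Holm's procedure the contradictions are harmless. Keeping only the elements rejected by both rows cannot raise the family-wise error rate of either. But Holm's cut-off also differs little from Bonferroni's in a sparse row. A substantial gain requires the procedure of Benjamini and Hochberg (1995, BH), whose p-value cut-off grows in proportion to the number of discoveries. Here the contradictions matter, because the FDR can be increased by deleting discoveries as well as by adding them. This leads to our question. *Is there a symmetric procedure that controls the FDR in every row and leaves every row with nearly all the discoveries it would have made alone?*

Other work on testing correlations mostly treats the whole matrix as one family. See Cai and Liu (2016) for the FDR, Achard et al. (2020) for the family-wise error rate, and Luger (2024) for generalised error rates in the BPS setting. Control of the FDR over the matrix gives no protection to an individual row. The "and" and "or" rules for reconciling rows are familiar from Meinshausen and Bühlmann (2006), and Li and Maathuis (2021) calibrate them to control the FDR of a whole graph. Benjamini and Bogomolov (2014) control an average over selected families, Barber and Ramdas (2017) control the FDR at several levels of grouping, and Katsevich et al. (2023) control it after a prescribed filter. We know of no earlier result that guarantees both the FDR and the discoveries of each row under a symmetry constraint.

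We measure the discoveries forgone by an *omission factor* $\Gamma$, defined in Section 2. A level-$\alpha$ procedure with factor $\Gamma$ retains, in every row and for every $q$, all but a fraction $\Gamma q/\alpha$ of the BH discoveries at level $q$. The cost of symmetry turns out to depend strongly on the dependence among the tests. The last column below is new.

| Dependence among p-values | Symmetry not required | Symmetry required |
|---|---|---|
| Independent nulls | $\Gamma=1$ | $\Gamma\le132$ |
| Gaussian sample correlations, bounded condition number | $\Gamma\le1+\log N$ | $\Gamma=O(\log^5N)$, with FDR $\alpha+o(1)$ |
| Arbitrary ($\alpha\le1/8$) | $\Gamma\le1+\log N$ | the best $\Gamma$ is of order $N$ |

Both of our procedures rest on a counting argument. If some rows still have many unreported discoveries, then some column contains enough of them to accept them together. The statistical difficulty is that this set of rows is chosen from the data. We handle it with two devices from adaptive data analysis: adding noise to counts (Ghosh et al. (2012), Dwork et al. (2015)) and subsampling (Blanc (2023)). Noise has been combined with BH, for the purpose of privacy, by Dwork et al. (2021). We also use the standard leave-one-out argument for step-up tests.

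Section 2 sets out the problem and treats independent and arbitrarily dependent p-values. Section 3 deals with sample correlations, and Section 4 concludes. The theorems are proved in Appendix A, using lemmas collected in Appendix B.

*Notation:* We write $n=N-1$ and $\ell=\log N$. The indicator of $A$ is $I(A)$, and $|B|$ is the size of a set $B$. The extreme eigenvalues of the correlation matrix $\mathbf R=(\rho_{ij})$ are $\lambda_{\min}(\mathbf R)$ and $\lambda_{\max}(\mathbf R)$. A ratio with numerator zero is taken to be zero.

## 2 Row-wise testing under a symmetry constraint

Each pair $i\ne j$ has a null hypothesis, such as $\rho_{ij}=0$, and a p-value $p_{ij}=p_{ji}$. The pair is *null* if its hypothesis is true, in which case $\Pr(p_{ij}\le t)\le t$ for all $t$.

A procedure, possibly randomised, reports a set $\mathcal D_i$ of indices in each row $i$. It is *symmetric* if $j\in\mathcal D_i$ exactly when $i\in\mathcal D_j$. The regularised correlation matrix keeps the sample correlations of the reported pairs and sets the other off-diagonal elements to zero. With $d_i=|\mathcal D_i|$, put

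$$
FDP_i=\frac{|\{j\in\mathcal D_i:\{i,j\}\text{ is null}\}|}{d_i},\qquad FDR_i=E(FDP_i).
$$

In row $i$, the BH procedure at level $q$ finds the largest $r_i\in\{0,\dots,n\}$ for which at least $r_i$ p-values are at most $qr_i/n$. It reports $\mathcal B_i(q)=\{j:p_{ij}\le qr_i/n\}$, which has $r_i$ elements. The *or-rule* reports a pair if at least one of its rows does so, and the *and-rule* if both do. Neither rule is valid, even under the following favourable assumption.

**Assumption 1** *For each null pair, $\Pr(p_{ij}\le t\mid\text{all other p-values})\le t$ for all $t$.*

This holds if each null p-value is independent of the collection of all the others.

**Proposition 1** *Fix $q\in(0,1)$. For each of the or-rule, the and-rule, and BH applied to the whole matrix, there are models with independent p-values in which $\max_iFDR_i\to1$ along a sequence $N\to\infty$.*

**Proof.** All null p-values below are uniform. First let the null pairs be those containing $N$, and let all other p-values be zero. The or-rule and whole-matrix BH both report $\{i,N\}$ whenever $p_{iN}\le q(N-2)/N$. Hence $FDR_N\to1$.

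For the and-rule, split $\{2,\dots,N\}$ into two sets $H$ and $L$ of size $n/2$. The non-null pairs are those within $H$, with p-value zero, and the pairs $\{1,j\}$ with $j\in L$, with p-value $q/2$. For $n\ge6$, row 1 and the rows in $H$ have cut-offs of at least $q/3$. So a null pair is reported in row 1 with probability tending to one.

A row $j\in L$ reports index 1 only if, for some $r\ge n/2$, at least $r-1$ of its uniform p-values are at most $qr/n$. By Hoeffding's inequality and a union bound, the probability that this happens for any $j\in L$ tends to zero. Hence $FDR_1\to1$. ■

To describe what a procedure leaves out, let

$$
U_i(t)=|\{j\ne i:p_{ij}\le t,\ j\notin\mathcal D_i\}|.
$$

**Definition 1** *A procedure run at level $\alpha$ has omission factor $\Gamma$ if, for every array of p-values and every outcome of its randomisation,*

$$
U_i(t)\le\Gamma\,\frac{nt}{\alpha}\qquad\text{for all }i\text{ and all }t\ge0. \tag{1}
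$$

Setting $t=qr_i/n$ in (1) gives

$$
|\mathcal B_i(q)\setminus\mathcal D_i|\le\Gamma\,\frac q\alpha\,|\mathcal B_i(q)|\qquad\text{for all }i\text{ and }q. \tag{2}
$$

Row-wise BH at level $\alpha$ has $\Gamma=1$, because it reports all p-values up to $t$ whenever there are at least $nt/\alpha$ of them. The correction of Benjamini and Yekutieli (2001) makes it valid under any dependence, with $\Gamma=\sum_{r\le n}1/r$. Neither procedure is symmetric. Row-wise Bonferroni testing reports the pairs with $p_{ij}\le\alpha/n$. It is symmetric and always valid, but has $\Gamma=n$.

### 2.1 The quota procedure and its theoretical properties

Let $\beta=\alpha/22$ and $t_k=\beta2^k/n$. For each integer $k\ge0$ with $2^k\le n$, define the band $\mathcal I_k=(t_k,t_{k+1}]$. All bands lie in $(0,2\beta]$. The *cell* $(i,k)$ contains the indices $C_{ik}=\{j\neq i:p_{ij}\in\mathcal I_k\}$ and has weight $2^k$.

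1. Report every pair with $p_{ij}\le t_0$.

2. Independently for each cell, draw $G_{ik}\in\{0,\dots,2^k\}$ with $\Pr(G_{ik}=g)$ proportional to $2^{-g}$. Give the cell the quota
$$Q_{ik}=|C_{ik}|+G_{ik}-2^{k+1}.$$
The cell starts *active* if $Q_{ik}\ge2^k$. All indices start *unused*.

3. Repeat the following while some cell is active. Let $W$ be the total weight of the active cells. An unused index *qualifies* if it lies in at least $W/n$ active cells. Select the smallest qualifying index $j$ and mark it used. For each active cell $(i,k)$ containing $j$, report $\{i,j\}$ and give that cell one credit. A cell becomes inactive when its credits reach its quota.

Lemma 1 shows that a qualifying index always exists, so Step 3 ends after at most $N$ iterations.

**Theorem 1** *(Independent null p-values) For every $N\ge2$ and $\alpha\in(0,1)$, the quota procedure is symmetric and has omission factor $132$. Under Assumption 1, $FDR_i\le\alpha$ for every $i$.*

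**Proof.** See Appendix A. ■

**Remark 1** The theorem does not restrict the number, position or distribution of the non-null p-values. The bound (2) holds surely, and for all rows and all $q$ at once.

Without symmetry nothing need be lost, since $\mathcal B_i(q)\subseteq\mathcal B_i(\alpha)$ for $q\le\alpha$. With symmetry, a loss of order $q/\alpha$ is unavoidable.

**Theorem 2** *(Sharpness) Let $0<q\le\alpha<1/2$ and let $N$ be sufficiently large. Suppose a symmetric procedure has $\max_iFDR_i\le\alpha$ in every model satisfying Assumption 1. Then in some such model there is a row $i$ with*

$$
E\left[\frac{|\mathcal B_i(q)\setminus\mathcal D_i|}{|\mathcal B_i(q)|}\right]\ge\frac{q}{60\alpha}.
$$

**Proof.** See Appendix A. ■

For a single family, arbitrary dependence costs only a logarithmic factor. Under symmetry it removes the whole gain over Bonferroni.

**Theorem 3** *(Arbitrary dependence) Let $\alpha\le1/8$ and $1\le m\le n$. Suppose a symmetric procedure has $\max_iFDR_i\le\alpha$ under every joint distribution of valid p-values. If it satisfies (1) on all arrays with at most $m$ p-values below one in each row, then $\Gamma\ge m/32$. Row-wise Bonferroni testing satisfies (1) on these arrays with $\Gamma=m$.*

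**Proof.** See Appendix A. ■

**Remark 2** Theorem 3 gives an optimality property for the row-wise rule of BPS. If only the marginal validity of the tests is known, its omission factor is the best possible up to a constant. Any larger improvement must use the joint distribution of the sample correlations.

## 3 Sample correlation matrices

Sample correlations need not satisfy Assumption 1. Correlated variables produce correlated tests, and when $N$ is much larger than $T$ each sample correlation is determined by the others.

**Assumption 2** *The vectors $(x_{1t},\dots,x_{Nt})'$, $t=1,\dots,T$, with $T\ge3$, are independent draws from a Gaussian distribution with non-singular correlation matrix $\mathbf R$. The null pairs are those with $\rho_{ij}=0$. Each $p_{ij}$ is a function of the series $\mathbf x_i=(x_{it})_{t\le T}$ and $\mathbf x_j$ alone. For a null pair, taken in either order, $\Pr(p_{ij}\le u\mid\mathbf x_i)\le u$ for all $u$.*

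The exact two-sided test based on the sample correlation $\hat\rho_{ij}$ satisfies this assumption, by rotational invariance. So do exact rank tests. With rank tests, Theorem 4 below therefore also covers Gaussian copulas with arbitrary continuous margins.

### 3.1 The sampled procedure

The next procedure estimates every count from a few randomly sampled variables. A given variable is then likely to be almost independent of all the sampled ones.

Let $M$ be a power of two with $36\ell\le M\le N$, and let $\mathcal L$ be the set of powers of two in $[M,N]$. For $s\in\mathcal L$ put

$$
\gamma=\frac{\alpha}{24M\ell},\qquad u_s=\frac{\gamma s}{n},\qquad \mathcal N_s(i)=\{j\ne i:p_{ij}\le u_s\}.
$$

For each $b\in\mathcal L$ draw three samples $F_{b,1},F_{b,2},F_{b,3}\subseteq\{1,\dots,N\}$. Each index enters each sample independently with probability $\phi_b=36\ell/b$. A set $B$ *passes* $F_{b,r}$ *at height* $h$ if $|B\cap F_{b,r}|\ge\phi_bh$. This check *errs* if $B$ passes with $|B|\le h/2$, or fails with $|B|\ge2h$.

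1. Report every pair with $p_{ij}\le u_M$.

2. For each $s\in\mathcal L$, let $P_{s,s}$ consist of the $i$ for which $\mathcal N_s(i)$ passes $F_{s,1}$ at height $8s$. Then, for $b=s,s/2,\dots,M$ in turn:
   - let $J_{s,b}$ consist of the $j$ for which $\mathcal N_s(j)\cap P_{s,b}$ passes $F_{b,2}$ at height $b$;
   - report all pairs with $i\in P_{s,b}$ and $j\in\mathcal N_s(i)\cap J_{s,b}$;
   - let $P_{s,b/2}$ consist of the $i\in P_{s,b}$ for which $\mathcal N_s(i)\setminus J_{s,b}$ passes $F_{b,3}$ at height $s$.

   Finally, report all pairs with $i\in P_{s,M/2}$ and $j\in\mathcal N_s(i)$.

3. If any check erred, which can be seen from the data, discard the output and start again with new samples.

**Theorem 4** *(Gaussian observations) For $\alpha\in(0,1)$, the sampled procedure is symmetric and has omission factor $768M\ell$. Under Assumption 2, every row $j$ satisfies*

$$
FDR_j\le\alpha+3500\,\frac{\ell^3}{M}\cdot\frac{\sum_{k=1}^N\rho_{jk}^2}{\lambda_{\min}(\mathbf R)}. \tag{3}
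$$

**Proof.** See Appendix A. ■

**Remark 3** Since $\sum_k\rho_{jk}^2=(\mathbf R^2)_{jj}\le\lambda_{\max}(\mathbf R)$, the last ratio in (3) is at most the condition number of $\mathbf R$. If that is bounded, taking $M$ of order $\ell^4$ gives $\Gamma=O(\ell^5)$ and $\max_jFDR_j\le\alpha+O(1/\ell)$. Neither sparsity nor any relation between $N$ and $T$ is needed.

### 3.2 Support recovery

The logarithmic factors do not affect, to first order, the size of the correlations that can be found.

**Theorem 5** *(Support recovery in each row) Fix $\alpha,\eta\in(0,1)$. Suppose Assumption 2 holds with the exact tests based on $\hat\rho_{ij}$, and that the condition number of $\mathbf R$ is at most a known $K_N=N^{o(1)}$. Run the sampled procedure with $M$ the smallest power of two above $K_N\ell^4$. Then, as $N\to\infty$, $\max_jFDR_j\le\alpha+O(1/\ell)$. Moreover, let $i$ be any row and let $S$ be any set of $m\le N^{1-\eta}$ other indices with*

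$$
|\rho_{ij}|\ge(1+\eta)\sqrt{\frac{2\log(N/m)}{T}}\qquad\text{for all }j\in S. \tag{4}
$$

*Then $E|S\cap\mathcal D_i|/m\to1$, uniformly over such $\mathbf R$, $T$, $i$ and $S$.*

**Proof.** See Appendix A. ■

**Remark 4** The level in (4) is the known recovery boundary for a single family of independent Gaussian tests (Arias-Castro and Chen (2017)). Each row attains it with its own unknown $m$, however few signals the other rows contain. The row-wise MT estimator requires correlations of about $\sqrt{2\log N/T}$. For $m=N^a$, the sample size needed is thus multiplied, to first order, by $1-a$.

## 4 Concluding Remarks

The contradictions that arise in row-wise testing can be resolved at a constant cost when the null p-values are independent. For well-conditioned Gaussian correlation matrices the cost is at most a power of $\log N$. Under arbitrary dependence, symmetry leaves no more than a constant-factor gain over row-wise Bonferroni testing.

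These results establish what is attainable. The procedures are randomised, and their constants are too large to recommend them as they stand. Like the row-wise MT estimator, they protect each row and do not control the FDR of the whole matrix. Positive definiteness can be restored by shrinking towards the identity, as in BPS, which leaves the zeros unchanged. We do not know whether the logarithmic factors in Theorem 4, or its dependence on $\mathbf R$, are necessary.

## Appendix A: Mathematical proofs of the theorems

**Proof of Theorem 1.** Symmetry holds by construction.

*Omissions.* A cell that does not start active has $|C_{ik}|\le Q_{ik}+2^{k+1}<3\cdot2^k$. A cell that starts active meets its quota by Lemma 1, so at most $|C_{ik}|-Q_{ik}\le2^{k+1}$ of its indices go unreported. The bands cover $(t_0,\beta]$. Hence, for $t\le\beta$,

$$
U_i(t)\le\sum_{k:\,t_k<t}3\cdot2^k\le\frac{6nt}{\beta}=\frac{132\,nt}{\alpha}.
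$$

For $t>\beta$ the bound exceeds $n$ and holds trivially.

*False discoveries.* Fix a row $j$. Step 1 contributes at most $nt_0=\beta$ to $FDR_j$. For a null pair $\{i,j\}$ let

$$
\mathcal E_{ik}=\{p_{ij}\in\mathcal I_k,\ G_{ik}<2^k,\ G_{jk}<2^k\}.
$$

We have $\Pr(G_{ik}=2^k)=(2^{2^k+1}-1)^{-1}$. The expected number of null pairs in row $j$ that lie in some band $\mathcal I_k$ while $\mathcal E_{ik}$ fails is therefore at most

$$
\sum_kn\,t_{k+1}\frac{2}{2^{2^k+1}-1}\le4\beta\left(\frac13+\frac27+\frac4{31}+\frac8{511}+\cdots\right)<3.1\beta .
$$

It remains to bound the sum, over $k$ and over null pairs $\{i,j\}$, of $E[I(\mathcal E_{ik})I(i\in\mathcal D_j)/d_j]$. Put $c=8\beta/(1-2\beta)$. There are two cases.

*(a) The cell $(j,k)$ starts active.* Let $W_j$ be the total weight of the cells of row $j$ that start active. These cells are disjoint and meet their quotas, so $d_j\ge W_j$. The quantity $\Phi_k=I(Q_{jk}\ge2^k)/W_j$ depends only on the array $Q$ of quotas. By Lemma 2, this case contributes at most

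$$
n\cdot\frac cn\,E\sum_k2^k\Phi_k\le c.
$$

*(b) The cell $(j,k)$ does not start active.* For any array $p$ of p-values and any quotas $Q$, consider the *barred run*. This is Step 3 with $j$ never selected, stopped when no cell is active or no other index qualifies. Call a state of this run, including the last, *open* if $W>0$ and no index smaller than $j$ qualifies.

Let $D$ denote the number of active cells containing $j$. Take the first open state with $D+1\ge W/n$. Let $\mathcal A$ be its set of active cells and $W^*$ their weight, with $\mathcal A$ empty if there is no such state. Define

$$
H_{ik}(p,Q)=\frac{n\,I((i,k)\in\mathcal A)}{W^*},\qquad\text{so that}\qquad\sum_{i,k}2^kH_{ik}(p,Q)\le n. \tag{5}
$$

Write $p^{ij}$ for $p$ with $p_{ij}$ replaced by one. We claim that, in case (b),

$$
p_{ij}\in\mathcal I_k\ \text{ and }\ i\in\mathcal D_j\quad\Longrightarrow\quad 1/d_j\le H_{ik}(p^{ij},Q). \tag{6}
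$$

Passing from $p$ to $p^{ij}$ removes $i$ from the cell $(j,k)$, which is never active. It also removes $j$ from the cell $(i,k)$, and $j$ is never selected in a barred run. With $Q$ held fixed, the barred runs for $p$ and $p^{ij}$ therefore have the same selections, active cells and open states.

The actual run follows the barred run until $j$ is selected, which happens at the first open state at which $j$ qualifies. In case (b) the pair can be reported only if $(i,k)$ is active at that state, and hence at all earlier ones. Up to and including that state, the value of $D$ under $p$ exceeds its value under $p^{ij}$ by exactly one. So this is the state that defines $H_{ik}(p^{ij},Q)$. At least $W^*/n$ distinct pairs containing $j$ are reported there, which proves (6).

Now apply Lemma 2 to $H_{ik}(p^{ij},Q)$. When $p_{ij}>2\beta$, this quantity equals $H_{ik}(p,Q)$. By (5), case (b) contributes at most

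$$
\frac cn\,E\sum_{i,k}2^kH_{ik}(p,Q)\le c.
$$

Since $\beta\le1/22$, we have $2c\le17.6\beta$. Altogether $FDR_j\le(1+3.1+17.6)\beta\le\alpha$. ■

**Proof of Theorem 2.** Split the indices into sets $H$ and $L$ of sizes $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$. Pairs within $H$ are non-null with p-value zero, and pairs within $L$ are null. Put $t=q/3$. Each pair between $H$ and $L$ is, independently, non-null with probability $\pi$, in which case its p-value is uniform on $(0,t)$. Null p-values are uniform on $(0,1)$, and all p-values are independent given these labels. Assumption 1 holds for each labelling, so the FDR bound also holds on average over the labels.

Let $\theta=(1-\pi)t+\pi$, and choose $\pi$ so that $(1-\pi)t=2\alpha\theta$. Then $\pi\le\theta\le t/(2\alpha)\le1/6$, and consequently $\theta\ge5q/(36\alpha)$.

Fix $j\in L$. Given the p-values and the randomisation, every pair in row $j$ is null with probability at least $2\alpha$. Hence $\alpha\ge2\alpha\Pr(d_j\ge1)$, so $\Pr(d_j=0)\ge1/2$.

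The count $X_j=|\{i\in H:p_{ij}\le t\}|$ is binomial with mean $\mu=|H|\theta$. Once $\mu\ge16$,

$$
E[X_jI(d_j=0)]\ge\mu/2-\sqrt\mu\ge\mu/4 .
$$

Every row $i\in H$ has a BH cut-off of at least $q(|H|-1)/n\ge t$. So when $d_j=0$, symmetry gives $j\in\mathcal B_i(q)\setminus\mathcal D_i$ for each $i$ counted in $X_j$. Summing over $j\in L$, the average over $i\in H$ of $E|\mathcal B_i(q)\setminus\mathcal D_i|$ is at least $|L|\theta/4\ge n\theta/8$. As $|\mathcal B_i(q)|\le n$, some row under some labelling loses an expected fraction of at least $\theta/8\ge q/(60\alpha)$. ■

**Proof of Theorem 3.** Let every pair be null, and put $t=16\alpha/N$. Take $\lfloor N/(m+1)\rfloor$ disjoint stars, each with $m$ leaves, and place them on the indices by a uniformly random permutation. Their total number of edges lies between $N/4$ and $n$. With probability $8\alpha$, give these edges the p-value $t$ and all other pairs the p-value one. Otherwise set all p-values to one. A given pair is an edge with probability at most $2/N$, so the p-values are valid.

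When the stars are present, (1) allows at most $16\Gamma$ unreported edges at each centre. We may assume $16\Gamma\le m$. By symmetry, at least $(N/4)(1-16\Gamma/m)$ leaves then have $FDP=1$. Averaging over the rows gives $\alpha\ge2\alpha(1-16\Gamma/m)$, that is, $\Gamma\ge m/32$.

For Bonferroni testing, $U_i(t)=0$ if $t\le\alpha/n$, and $U_i(t)\le m\le mnt/\alpha$ if $\alpha/n<t<1$. For $t\ge1$ the bound is trivial. ■

**Proof of Theorem 4.** Let $L=|\mathcal L|$, so that $L\le1.5\ell\le M/24$. The condition $N\ge36\ell$ also gives $N/n\le1.01$.

*The checks.* Fix the data. Each checked set depends only on samples used earlier for the same $s$. It is therefore independent of the sample against which it is checked. Every check has $\phi_bh\ge36\ell$, so by the Chernoff bounds it errs with probability at most $\exp(-\phi_bh/6)\le N^{-6}$. There are at most $3NL^2$ checks. Thus the event $\mathcal G$ that none errs in a given draw has probability at least $1-3N^{-3}$.

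*Omissions.* On $\mathcal G$, an index outside $P_{s,s}$ has $|\mathcal N_s(i)|<16s$. An index $i\in P_{s,s}$ has $|\mathcal N_s(i)|>4s$, and one of two things happens. If it reaches $P_{s,M/2}$, all of $\mathcal N_s(i)$ is reported. If it drops out at some level $b$, fewer than $2s$ members of $\mathcal N_s(i)$ lie outside $J_{s,b}$, and the rest are reported. Hence

$$
U_i(u_s)<16s\ \text{ for all }i,\qquad d_i>2s\ \text{ for }i\in P_{s,s}. \tag{7}
$$

If $t\le u_M$ then $U_i(t)=0$. Otherwise take the power of two $s$ with $t\le\gamma s/n<2t$. Then $U_i(t)<16s$, by (7) if $s\le N$ and trivially if $s>N$. It follows that $U_i(t)\le32nt/\gamma=768M\ell\,nt/\alpha$. Because of Step 3, this always holds for the final output.

*The size of $P_{s,b}$.* From now on, all sets refer to the first draw. On $\mathcal G$, each $i\in P_{s,b/2}$ has more than $s/2$ members of $\mathcal N_s(i)$ outside $J_{s,b}$. Each $j\notin J_{s,b}$ lies in $\mathcal N_s(i)$ for fewer than $2b$ indices $i\in P_{s,b}$. Counting these pairs in two ways gives $|P_{s,b/2}|\,s/2\le2bN$. Together with $|P_{s,s}|\le N$, and allowing for $\mathcal G^c$, this yields

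$$
E|P_{s,b}|\le9bN/s\qquad\text{for }b=s,s/2,\dots,M/2. \tag{8}
$$

*False discoveries.* Fix $j$. On $\mathcal G$, membership of $J_{s,b}$ implies $d_j>b/2$. A pair $\{i,j\}$ can be reported for four reasons: in Step 1; because $j\in P_{s,s}$; because $i\in P_{s,b}$ and $j\in J_{s,b}$; or because $i\in P_{s,M/2}$. Using (7), on $\mathcal G$ we obtain

$$
FDP_j\le\sum_{i:\,\rho_{ij}=0}\left[I(p_{ij}\le u_M)+\sum_{s\in\mathcal L}I(p_{ij}\le u_s)\left(\frac1{2s}+\sum_{b\in\mathcal L,\,b\le s}\frac{2I(i\in P_{s,b})}{b}+I(i\in P_{s,M/2})\right)\right]. \tag{9}
$$

Let $\mathcal T$ be the union of all the samples. Each index belongs to it with probability at most $3\sum_b\phi_b\le216\ell/M$. Define

$$
\mathcal H=\left\{\sum_{k\in\mathcal T}\rho_{jk}^2\le\frac{\lambda_{\min}(\mathbf R)}{16\ell^2}\right\}.
$$

This event depends only on the samples. It implies $j\notin\mathcal T$, because $\rho_{jj}=1\ge\lambda_{\min}(\mathbf R)$. By Markov's inequality,

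$$
\Pr(\mathcal H^c)\le3456\,\frac{\ell^3}{M}\cdot\frac{\sum_k\rho_{jk}^2}{\lambda_{\min}(\mathbf R)}. \tag{10}
$$

Given the samples, whether $i$ belongs to $P_{s,b}$ or to $J_{s,b}$ depends only on the series indexed by $\mathcal T\cup\{i\}$. This follows by induction along Step 2. A check for $i$ uses only the p-values between $i$ and sampled indices, together with the earlier memberships of those indices. On $\mathcal H$ we may therefore apply Lemma 3 conditionally on the samples, which gives

$$
\sum_{i:\,\rho_{ij}=0}\Pr(\mathcal H,\ p_{ij}\le u_s,\ i\in P_{s,b})\le e\left(u_sE|P_{s,b}|+N^{-3}\right).
$$

By (8), the expectation of $I(\mathcal H)$ times the right side of (9) is at most

$$
\gamma M+L\left[\frac\gamma2+e\gamma\frac Nn(18L+4.5M)+3N^{-3}\right]\le16\gamma ML+3LN^{-3}\le\alpha+3LN^{-3}.
$$

Outside $\mathcal G\cap\mathcal H$ we use $FDP_j\le1$. Adding $\Pr(\mathcal G^c)$ and (10) proves (3), since $3(L+1)N^{-3}\le1/M$. ■

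**Proof of Theorem 5.** For large $N$ the chosen $M$ lies in $[36\ell,N]$. The FDR bound follows from (3) and Remark 3. The omission factor is $\Gamma=N^{o(1)}$.

Put $t=\alpha m/(\Gamma n\ell)$. Then $U_i(t)\le m/\ell$, so it is enough to show that $\Pr(p_{ij}>t)\to0$ uniformly over $j\in S$.

Under the null hypothesis, $\hat\rho_{ij}$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^{T-1}$. The spherical cap bound (Ball (1997), Lemma 2.2) states that such a coordinate exceeds $x\geq0$ with probability at most $\exp(-(T-1)x^2/2)$. Hence $p_{ij}\le t$ whenever

$$
|\hat\rho_{ij}|\ge\sqrt{2\log(2/t)/(T-1)}.
$$

Since $\log(N/m)\ge\eta\ell$, we have $\log(2/t)=(1+o(1))\log(N/m)$. Also, (4) forces $T\to\infty$. For large $N$, the event $p_{ij}>t$ therefore requires

$$
\sqrt T\,|\hat\rho_{ij}-\rho_{ij}|\ge(\eta/2)\sqrt{2\log(N/m)}\to\infty .
$$

The left side is bounded in probability uniformly in $\rho_{ij}$, by Chebyshev's inequality for the sample variances and covariance of the standardised series. ■

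## Appendix B: Technical lemmas

### B.1 Statements

**Lemma 1** *In Step 3 of the quota procedure, some index qualifies whenever some cell is active. Consequently, every cell that starts active meets its quota.*

**Lemma 2** *Suppose Assumption 1 holds and $\{i,j\}$ is null. Let $\Phi\ge0$ be a function of the quotas and of the p-values other than $p_{ij}$. Then, with $\mathcal E_{ik}$ as in the proof of Theorem 1,*

$$
E[\Phi\,I(\mathcal E_{ik})]\le\frac{8\beta}{1-2\beta}\,\frac{2^k}{n}\,E[\Phi\,I(p_{ij}>2\beta)].
$$

**Lemma 3** *Suppose Assumption 2 holds and $\rho_{ij}=0$. Let $\mathcal T$ be a fixed set of indices with $j\notin\mathcal T$ and $\sum_{k\in\mathcal T}\rho_{jk}^2\le\lambda_{\min}(\mathbf R)/(16\ell^2)$. If the event $A$ depends only on the series indexed by $\mathcal T\cup\{i\}$, then for all $u\in[0,1]$,*

$$
\Pr(A,\ p_{ij}\le u)\le e\left(u\Pr(A)+N^{-4}\right).
$$

### B.2 Proofs

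**Proof of Lemma 1.** An active cell has been active throughout, so it holds one credit for each used index that it contains. It holds at most $Q_{ik}-1$ credits, and $Q_{ik}\le|C_{ik}|-2^k$. It therefore contains at least $2^k+1$ unused indices. As $2^k\le n$, this is at least $2^kN/n$.

Summing over the active cells, the unused indices have at least $WN/n$ memberships in total. There are at most $N$ such indices, so one of them has at least $W/n$. Each iteration uses up an index, so the process ends, and it can end only when no cell is active. ■

**Proof of Lemma 2.** Condition on the other p-values. Moving $p_{ij}$ from $(2\beta,1]$ into $\mathcal I_k$ raises $|C_{ik}|$ and $|C_{jk}|$ by one and changes no other cell. So the quotas produced by $p_{ij}\in\mathcal I_k$ with $(G_{ik},G_{jk})=(g,g')$ equal those produced by $p_{ij}>2\beta$ with $(g+1,g'+1)$. For $g,g'<2^k$, the first pair of values is exactly four times as likely as the second.

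By Assumption 1, the conditional probability of $p_{ij}\in\mathcal I_k$ is at most $t_{k+1}=2\beta2^k/n$. That of $p_{ij}>2\beta$ is at least $1-2\beta$. Multiplying these ratios and taking expectations gives the result. ■

**Proof of Lemma 3.** We use Nelson's (1973) hypercontractive inequality in its two-function form. If $\mathbf a$ and $\mathbf g$ are independent standard Gaussian vectors and $0\le\varrho\le1$, then for non-negative $f$ and $h$,

$$
E\left[f(\mathbf a)\,h\left(\varrho\mathbf a+\sqrt{1-\varrho^2}\,\mathbf g\right)\right]\le\|f\|_{1+\varrho}\|h\|_{1+\varrho},
$$

where the norms are taken under the standard Gaussian measure.

Standardise the series by their population moments, and let $S=\mathcal T\cup\{i\}$. Gaussian regression gives $\mathbf x_j=\varrho\mathbf a+\sqrt{1-\varrho^2}\,\mathbf g$. Here $\varrho\mathbf a$ is a linear function of the series in $S$, and $\mathbf g$ is independent of those series. With $\mathbf r=(\rho_{jk})_{k\in S}$ and $\mathbf R_S$ the corresponding principal submatrix,

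$$
\varrho^2=\mathbf r'\mathbf R_S^{-1}\mathbf r\le\frac{\sum_{k\in\mathcal T}\rho_{jk}^2}{\lambda_{\min}(\mathbf R)}\le\frac1{16\ell^2}.
$$

If $\varrho=0$, the claim follows at once from Assumption 2. Otherwise $\mathbf a$ is standard Gaussian, and it is independent of $\mathbf x_i$ because $\rho_{ij}=0$.

Condition on $\mathbf x_i$, and take $f(\mathbf a)=\Pr(A\mid\mathbf a,\mathbf x_i)$ and $h(\mathbf x_j)=I(p_{ij}\le u)$. Both functions take values in $[0,1]$, so

$$
\Pr(A,\ p_{ij}\le u\mid\mathbf x_i)\le\left[u\Pr(A\mid\mathbf x_i)\right]^{1/(1+\varrho)}.
$$

Put $v=u\Pr(A)$. By Jensen's inequality, the unconditional probability is at most $v^{1/(1+\varrho)}\le v^{1-\varrho}$. Finally, $v^{1-\varrho}\le N^{4\varrho}\max(v,N^{-4})$ and $N^{4\varrho}\le e$. ■
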